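\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{times,booktabs,amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ind}{ind}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Group Fair Matchings using Convex Costs that Compare Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Panda, Sharma, Louis and Nimbhorkar model group fairness in assigning items to platforms through convex costs. Each platform pays for its load and for the number of items it receives from each group, and the total cost is minimized subject to a utility threshold. None of these costs compares one group with another. We ask which convex comparisons can be added without making the problem intractable.

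Suppose the items are split into two sides, each with a laminar family of groups, and each platform may also pay an arbitrary integrally convex function of its two side counts. This allows convex costs on both the load and the gap between the sides, and it contains non-bipartite matching. We find an optimal matching that meets the threshold in randomized pseudo-polynomial time, and in deterministic polynomial time when utilities are uniform. The main step is a representation theorem: every integer-valued integrally convex function on a square grid can be read off from the principal Pfaffians of one matrix of Laurent polynomials.

We then prove three dichotomies, for a fixed number of item types and with arbitrary convex load costs allowed. The first covers convex costs on any fixed set of linear statistics. The other two also allow convex costs on each type, and cover any fixed convex penalty on two types and any fixed convex quadratic penalty. Every such model is either solved by our algorithms or strongly NP-hard with unit utilities.
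\end{abstract}

\section{Introduction}

Many allocation tasks ask for a many-to-one matching of items to platforms in which every platform receives a reasonable mix of groups. Panda, Sharma, Louis and Nimbhorkar \cite{PSLN} proposed to replace quotas by convex costs, one on the load of a platform and one on the count of each group. For laminar groups they reduce the problem to minimum cost flow with a utility constraint. For arbitrarily overlapping groups they show that it is inapproximable.

In their model, admitting one item never makes another item cheaper. This excludes the most familiar kind of balance. A school that seeks gender parity, and does not know how large its intake will be, regards $(5,5)$ and $(50,50)$ as balanced and $(5,50)$ as unbalanced. It would like to pay a convex function $g(x-y)$ of the gap between its two counts. Other platforms might aim for a ratio of $2:1$, or penalize the variance of three counts, or seek parity in two attributes at once. All these penalties are convex.

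Even the first of them breaks the linear relaxation. Take one item from each of two groups, and require both to be matched. One platform pays $|x-y|$ and another pays $|x+y-1|$. Splitting each item equally between the platforms costs $0$, while every integral assignment costs $1$.

\textit{Our aim is to determine which convex costs that compare groups still allow an optimal matching to be computed.}

\paragraph{Our Contributions:}
\begin{itemize}
\item {\bf Exact algorithms beyond flows:} We allow an integrally convex joint cost on two complementary sides, together with laminar costs inside each side. We solve this problem in randomized pseudo-polynomial time, and in deterministic polynomial time for uniform utilities.
\item {\bf A representation theorem:} Every integer-valued integrally convex function on $\{0,\dots,n\}^2$ is represented by the Pfaffians of a matrix of order $2n+1$. This is what lets us handle the utility threshold exactly.
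\item {\bf Three dichotomies:} For linear statistics, for convex penalties on two types, and for convex quadratic penalties, every model that our algorithms do not cover is NP-hard. Section~\ref{sec:results} specifies the models. Of the four examples above, the first is tractable and the other three are hard.
\end{itemize}

\section{Our Problem and Results}

{\bf Convex Cost Matching with Comparisons (CCMC):} The input is a bipartite graph $G=(I,P,E)$ with $n$ items and $m$ platforms, a utility $u_{ip}\ge0$ on each edge, a threshold $\ell$, and a cost function $C_p$ for each platform. Every item has a \emph{type} in $T=\{1,\dots,\tau\}$. A \emph{group} is a nonempty set $S\subseteq T$, with indicator vector $\chi_S$. This loses no generality, since each item may have its own type.

A matching assigns each item to at most one adjacent platform. Let $\nu_p\in\Z_{\ge0}^\tau$ count the items of each type assigned to $p$. Write $\nu_p(S)=\langle\chi_S,\nu_p\rangle$, and let $\sigma_p=\nu_p(T)$ be the \emph{load}. We seek a matching of utility at least $\ell$ that minimizes $\sum_pC_p(\nu_p)$, and denote this minimum by $OPT$. All data are rational.

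Call $d\in\{-1,1\}^2$ a \emph{diagonal}, and call $(d_1,0)$ and $(0,d_2)$ its \emph{axis parts}.

\begin{definition}\label{def:ic}
A function $F$ on a rectangle of $\Z^2$ is {\bf integrally convex} if it is convex on every row and column, and
\begin{equation}\label{eq:knight}
F(q)+F(q+d+e)\ \ge\ F(q+d)+F(q+e)
\end{equation}
whenever $d$ is a diagonal, $e$ is an axis part of $d$, and $q$ and $q+d+e$ lie in the rectangle.
\end{definition}

This is the two-variable case of the notion of Favati and Tardella \cite{FT}; see \cite[Section 3]{MT}. We use only the inequalities above. If $f,g,f^1,f^2$ are convex, then
\begin{equation}\label{eq:four}
f(x+y)+g(x-y)+f^1(x)+f^2(y)
\end{equation}
is integrally convex, because none of the four linear forms takes opposite signs on $d$ and $e$. General integrally convex functions are much richer: on an $n\times n$ grid they have $\Theta(n^2)$ degrees of freedom.

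\begin{definition}\label{def:split}
A cost function is {\bf split-laminar} if it has the form
\[
C_p(\nu)=F_p\big(\nu(T_1),\nu(T_2)\big)+\sum_{S\in\cL}f_p^S\big(\nu(S)\big).
\]
Here the \emph{sides} $T_1,T_2$ partition $T$, and one of them may be empty. The family $\cL$ is laminar, and each member is a nonempty proper subset of a side. The function $F_p$ is integrally convex on $\{0,\dots,n\}^2$, and each $f_p^S$ is convex on $\{0,\dots,n\}$. These functions are given as tables.
\end{definition}

The sides and $\cL$ may depend on $p$; we suppress this in the notation. Taking $T_2=\emptyset$ recovers the laminar model of \cite{PSLN}.

\subsection{Results}\label{sec:results}

\begin{theorem}\label{thm:exact}
Consider a feasible CCMC instance with split-laminar costs, whose utilities and table entries are integers of absolute value at most $B$. A randomized algorithm, running in time polynomial in $B$ and the input size, finds with probability at least $1/2$ a matching of utility at least $\ell$ and cost $OPT$.
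\end{theorem}

The time is polynomial, for example, for integer ratings on a fixed scale and fixed quadratic costs. The proof rests on the Pfaffian representation in Theorem~\ref{thm:rep}. With uniform utilities we need neither randomness nor small numbers.

\begin{theorem}\label{thm:uniform}
For split-laminar costs, a matching that minimizes total cost minus total utility can be found in deterministic polynomial time. If all utilities are equal, CCMC with split-laminar costs can also be solved in deterministic polynomial time.
\end{theorem}

\noindent{\bf Hardness:} A \emph{model} fixes $\tau$ and the cost functions that platforms may use. We call a model \emph{hard} if deciding whether $OPT=0$ is strongly NP-hard, on instances with unit utilities and $\ell=n$ in which every feasible matching has nonnegative cost. A hard model admits no polynomial-time multiplicative approximation unless $\mathrm{P}=\mathrm{NP}$.

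A \emph{gap vector} is $\chi_{T_1}-\chi_{T_2}$ for a partition of $T$ into two nonempty sides. Identify vectors that are nonzero multiples of each other. A set of vectors is \emph{admissible} if
\begin{itemize}
\item it consists of the indicators of a laminar family of groups and at most one gap vector, and
\item when it has a gap vector, each of its groups other than $T$ lies inside one side.
\end{itemize}

\begin{theorem}[Linear statistics]\label{thm:linear}
Fix a finite set $\cV\subseteq\Z^\tau\setminus\{0\}$ containing $\chi_T$. Allow the costs $\sum_{v\in\cV}f_p^v(\langle v,\nu_p\rangle)$ with each $f_p^v$ convex. If $\cV$ is admissible, all these costs are split-laminar. Otherwise the model is hard.
\end{theorem}

For a fixed penalty $\Phi:\Z_{\ge0}^\tau\to\mathbb{Q}$, the \emph{$\Phi$-model} allows the costs
\[
\theta_p\Phi(\nu_p)+f_p(\sigma_p)+\sum_{j\in T}f_p^j\big(\nu_p(\{j\})\big),
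\]
where $\theta_p\ge0$ and $f_p,f_p^j$ are convex. It is the disjoint-groups model of \cite{PSLN} with one extra term.

\begin{theorem}[Two types]\label{thm:two}
Let $\tau=2$, and let $\Phi$ be convex on every row and column. If $\Phi$ is integrally convex, all costs of the $\Phi$-model are split-laminar. Otherwise the model is hard.
\end{theorem}

Thus $(x-y)^2$ is tractable and $(x-2y)^2$ is hard. The chi-squared statistic $(x-y)^2/(x+y)$, with value $0$ at the origin, is also hard, although it is convex and aims at parity. Both hard examples violate \eqref{eq:knight} at $q=(0,0)$, $d=(1,1)$, $e=(1,0)$.

\begin{theorem}[Quadratic penalties]\label{thm:quad}
Let $\Phi(\nu)=\nu^\top Q\nu$ for a fixed positive semidefinite integer matrix $Q$. If $Q=\sum_{v\in\cV}w_vvv^\top$ with $\cV\subseteq\Z^\tau$ admissible and rational $w_v\ge0$, all costs of the $\Phi$-model are split-laminar. Otherwise the model is hard.
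\end{theorem}

Finally, each of the two qualifications in Theorem~\ref{thm:exact} has a reason.

\begin{proposition}\label{prop:limits}
CCMC with two types and costs of the form \eqref{eq:four} is NP-hard when numbers are written in binary. A deterministic pseudo-polynomial algorithm for it would place Exact Matching in general graphs in $\mathrm{P}$.
\end{proposition}

Theorem~\ref{thm:exact} is proved in Section~\ref{sec:exact}, the dichotomies and Proposition~\ref{prop:limits} in Section~\ref{sec:hard}, and Theorem~\ref{thm:uniform} in Section~\ref{sec:uniform}.

\section{Related Work}

The closest work on comparisons between groups is that of Boehmer and Koana \cite{BK}. They bound the gap between color counts at each platform. They show that feasibility is NP-hard for three colors, and polynomial for two colors even if platforms must be nonempty. For two colors, our theorems add arbitrary size bounds, convex penalties, nested subgroups and utilities. Louis et al.\ \cite{LNNS} give approximation and hardness results for proportional constraints. Cooper and \v{Z}ivn\'y \cite{CZ} study convex costs on cross-free families of counts, without signed statistics. Sun and Yang \cite{SY} treat markets in which two classes of goods are complements for every buyer. In our setting the sides can be substitutes at one count vector and complements at another.

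Our hardness proofs exploit a forced simultaneous change in three or more edges. This is the familiar obstruction for general factors \cite{Cor} and for constraint problems in which each variable occurs twice \cite{Feder}. Kazda, Kolmogorov and Rol\'inek \cite{KKR} solve the latter for explicitly listed even delta-matroids, and the recent preprint \cite{TF} works with a weighted version. Theorem~\ref{thm:uniform} belongs to this line of work. Its local search, with at most two exceptional platforms per step, follows Dudycz and Paluch \cite{DP} and Kobayashi \cite{Kob}; our addition is the treatment of bivariate costs. These frameworks have no side constraint such as a utility threshold.

Handling a side constraint by a random determinant or Pfaffian is due to Mulmuley, Vazirani and Vazirani \cite{MVV} and Camerini, Galbiati and Maffioli \cite{CGM}. For laminar costs alone, Theorem~\ref{thm:exact} is a routine use of their method. The difficulty is to represent $F_p$. Dress and Wenzel \cite{DW91,DW95} developed the exchange property for valuations of Pfaffians that we use. Bivariate integrally convex functions with nonnegative mixed differences are, up to sign and the shape of the domain, hives. Hives are known to arise from valuations of determinants \cite{Speyer,GS}. Theorem~\ref{thm:rep} is a Pfaffian analogue that allows mixed differences of both signs, and we have not found it in the literature. The link between ultrametric matrices and laminar quadratic forms in Theorem~\ref{thm:quad} is known; see Hirai and Murota \cite{HM}.

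\section{Cost-Optimal Matching Algorithm for Split-Laminar Costs}\label{sec:exact}

This section proves Theorem~\ref{thm:exact}. Add a dummy platform with zero cost, adjacent to every item with zero utility. Matchings then correspond to \emph{assignments}, in which every item goes to exactly one platform.

View $\cL\cup\{T_1,T_2\}$ as a forest under inclusion, with roots $T_1$ and $T_2$. Let $S(i)$ be its smallest member containing the type of item $i$. Write $\nabla f(k)=f(k)-f(k-1)$.

\subsection{Matrix Construction}\label{sec:construction}

We work in characteristic $2$. An \emph{alternating} matrix $A$ is then a symmetric matrix with zero diagonal. The Pfaffian $\Pf A[U]$ is the sum, over all partitions of $U$ into pairs, of the product of the corresponding entries. It equals $1$ for empty $U$ and $0$ for odd $|U|$, and its square is $\det A[U]$. For a Laurent series in $t$, let $\ord$ denote the least exponent that occurs, with $\ord0=\infty$.

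Take \emph{ports} $a_1,\dots,a_n,b_1,\dots,b_n$ and one more index $z$. A set of ports has \emph{shape} $(x,y)$ if it contains $x$ of the $a_k$ and $y$ of the $b_k$. The \emph{initial} set of this shape is $R(x,y)=\{a_1,\dots,a_x,b_1,\dots,b_y\}$. For a set $U$ of ports, let $\widehat U$ be whichever of $U$ and $U\cup\{z\}$ has even size, and put
\[
\omega(U)=\ord\Pf A[\widehat U].
\]

\begin{theorem}[Representation]\label{thm:rep}
Let $F:\{0,\dots,n\}^2\to\Z$ be integrally convex, with $F(0,0)=0$ and $|F|\le B$. In time polynomial in $n$ and $B$, one can construct an alternating matrix $A$ over $\mathbb{F}_2[t,t^{-1}]$, indexed by the ports and $z$, such that
\[
\omega(U)\ \ge\ \omega(R(x,y))\ =\ F(x,y)\qquad\text{for every set $U$ of shape $(x,y)$.}
\]
All exponents in $A$ lie in $[-4B,4B]$.
\end{theorem}

\paragraph{Proof Sketch:} The $n^2$ entries between the $a_k$ and the $b_k$ are enough to prescribe $\omega$ on all initial sets. Exponentially many inequalities remain. The next lemma shows that integral convexity enforces all of them once they hold on the two axes.

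\begin{lemma}\label{lem:rigid}
Let $F$ be integrally convex on $\{0,\dots,n\}^2$, and let $A$ be an alternating matrix with $\omega(R(x,y))=F(x,y)$ for all $x,y$. If $\omega(U)\ge F(x,y)$ for all sets $U$ of shape $(x,y)$ with $x=0$ or $y=0$, then this inequality holds for all shapes.
\end{lemma}

For each platform $p$, apply Theorem~\ref{thm:rep} to the integrally convex function $F_p(n-x,n-y)-F_p(n,n)$. This gives a matrix $A_p$ on its own ports and its own index $z_p$. We connect these matrices through a graph $H$.

\medskip\noindent{\bf Nodes:}
\begin{enumerate}
\item There is one node for each item.
\item For each $p$ and $S\in\cL$, there are $n$ \emph{entries} and $n$ \emph{exits} of $(p,S)$.
\item For each $p$, the indices of $A_p$ are nodes. Its ports $a_k$ are the entries of $(p,T_1)$, and its ports $b_k$ are the entries of $(p,T_2)$.
\item If the number of nodes so far is odd, there is one more node $z_*$.
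\end{enumerate}

\noindent{\bf Edges:} Weights and utilities that are not specified are zero.
\begin{enumerate}
\item For each edge $(i,p)$ of $G$, a \emph{feeding edge} of utility $u_{ip}$ joins $i$ to each entry of $(p,S(i))$.
\item For $S\in\cL$ with parent $S'$, a feeding edge joins each exit of $(p,S)$ to each entry of $(p,S')$.
\item For $S\in\cL$, the $k$th entry of $(p,S)$ is joined to the $k$th exit. Every feeding edge at this entry has weight $\nabla f_p^S(k)$.
\item The nodes $z_p$, together with $z_*$ if present, form a clique.
\end{enumerate}

Let $Z$ be the alternating matrix with entry $\xi_h\,t^{w(h)}s^{u(h)}$ for each edge $h$ of weight $w(h)$ and utility $u(h)$. Here $s$ and the $\xi_h$ are indeterminates. Let $A^*$ be the direct sum of the $A_p$, padded with zeros, and define
\[
\Pi=\Pf(A^*+Z),\qquad c_0=\sum_p\Big(F_p(n,n)+\sum_{S\in\cL}f_p^S(0)\Big).
\]

\begin{lemma}\label{lem:mapping}
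For every integer $k$, the coefficient of $s^k$ in $\Pi$ is nonzero if and only if some assignment has utility $k$. In that case its order in $t$ is the least cost of such an assignment, minus $c_0$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Optimal matching above a utility threshold}\label{alg:exact}
Build the matrices $A_p$ and the graph $H$\;
Substitute random field elements for the $\xi_h$, and find the least $c$ such that $t^cs^k$ occurs in $\Pi$ for some $k\ge\ell$\;
\For{each edge of $G$, including the dummy edges}{
Delete the edge and repeat step 2 with fresh random values\;
Restore the edge unless the same $c$ is obtained\;}
Return the remaining edges, without the dummy edges\;
\end{algorithm}

\subsection{Detailed Proof of Correctness}

We use the following Pfaffian identity \cite{DW95}, written in characteristic $2$. For even sets $X,Y$ and any $i\in X\sd Y$,
\[
\Pf A[X]\,\Pf A[Y]=\sum_{j\in(X\sd Y)\setminus\{i\}}\Pf A[X\sd\{i,j\}]\ \Pf A[Y\sd\{i,j\}].
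\]
If the left side is nonzero, some term on the right has order at most that of the left side. Apply this with $X=\widehat U$ and $Y=\widehat V$, where $\omega(U)$ and $\omega(V)$ are finite. For each $i\in U\sd V$ we obtain a set $J$ with $i\in J\subseteq U\sd V$ and $|J|\le2$ such that
\begin{equation}\label{eq:exchange}
\omega(U)+\omega(V)\ \ge\ \omega(U\sd J)+\omega(V\sd J).
\end{equation}
The case $J=\{i\}$ corresponds to $j=z$.

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Let $\ind(U)$ be the sum of the subscripts of the ports in $U$. For $\lambda\ge0$ put
\[
\omega_\lambda(U)=\omega(U)+\lambda\ind(U),\qquad
F_\lambda(x,y)=F(x,y)+\lambda\binom{x+1}{2}+\lambda\binom{y+1}{2}.
\]
The function $\omega_\lambda$ also satisfies \eqref{eq:exchange}. Define the \emph{slack} of a set $U$ of shape $(x,y)$ to be $\omega_\lambda(U)-F_\lambda(x,y)$. Initial sets have slack zero. For any other set with finite $\omega$, the slack is a strictly increasing linear function of $\lambda$.

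Suppose the lemma fails. Let $\lambda>0$ be the least value at which all slacks are nonnegative. Then some non-initial set is \emph{tight}, meaning that its slack is zero. By symmetry, assume that its $a$-ports do not form an initial segment. Among tight sets with this property choose $U$, of shape $(x,y)$, with $y$ minimal and then with $\ind(U)$ minimal. The hypothesis on the axes and $\lambda>0$ give $y\ge1$.

Let $V=R(x,y-1)$. Since $U$ has more $b$-ports than $V$, we can pick a $b$-port $i\in U\setminus V$. Take $J$ from \eqref{eq:exchange}, so that
\begin{equation}\label{eq:tight}
F_\lambda(x,y)+F_\lambda(x,y-1)\ \ge\ \omega_\lambda(U\sd J)+\omega_\lambda(V\sd J).
\end{equation}
There are five cases.
\begin{center}
\begin{tabular}{clll}
\toprule
Case & Other element of $J$ & Shape of $U\sd J$ & Shape of $V\sd J$\\
\midrule
1 & $a$-port in $U\setminus V$ & $(x-1,y-1)$ & $(x+1,y)$\\
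2 & $a$-port in $V\setminus U$ & $(x+1,y-1)$ & $(x-1,y)$\\
3 & $b$-port in $U\setminus V$ & $(x,y-2)$ & $(x,y+1)$\\
4 & $b$-port in $V\setminus U$ & $(x,y)$ & $(x,y-1)$\\
5 & none & $(x,y-1)$ & $(x,y)$\\
\bottomrule
\end{tabular}
\end{center}
In cases 1 to 3, the values of $F$ at the two new shapes sum to at least $F(x,y)+F(x,y-1)$. This is \eqref{eq:knight} in cases 1 and 2, and convexity in $y$ in case 3. The binomial terms make the inequality strict for $F_\lambda$. As slacks are nonnegative, this contradicts \eqref{eq:tight}.

In cases 4 and 5, \eqref{eq:tight} forces $U\sd J$ to be tight, and this set has the same $a$-ports as $U$. In case 4 a subscript at least $y$ is replaced by one below $y$, so $\ind$ decreases. In case 5 the number of $b$-ports decreases. Both contradict the choice of $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Let $\alpha_k=F(k,0)-F(k-1,0)$, which is nondecreasing in $k$. Set $A_{z,a_k}=t^{\alpha_k}$, and $A_{a_j,a_k}=t^{\alpha_j+\alpha_k}$ for $j\ne k$. If $U$ has only $a$-ports, every pairing of $\widehat U$ contributes the same monomial, and the number of pairings is odd. Hence
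\[
\omega(U)=\sum_{a_k\in U}\alpha_k\ \ge\ F(|U|,0),
\]
with equality for initial sets. Define the entries among $z,b_1,\dots,b_n$ in the same way from $F(0,\cdot)$.

Choose the entries $A_{a_x,b_y}$ in order of increasing $x+y$. Separating the pairings that use $\{a_x,b_y\}$ gives
\[
\Pf A[\widehat{R(x,y)}]=A_{a_x,b_y}\,P_1+P_0,\qquad P_1=\Pf A[\widehat{R(x-1,y-1)}].
\]
Both $P_0$ and $P_1$ involve only entries already chosen, and $\ord P_1=F(x-1,y-1)$. Expand
\[
\zeta=\big(t^{F(x,y)}-P_0\big)/P_1
\]
as a Laurent series. Let $A_{a_x,b_y}$ be the sum of its terms of exponent at most $F(x,y)-F(x-1,y-1)$. Then
\[
A_{a_x,b_y}P_1+P_0=t^{F(x,y)}+(A_{a_x,b_y}-\zeta)P_1,
\]
and the last term has order greater than $F(x,y)$. So $\omega(R(x,y))=F(x,y)$, and later choices do not change this Pfaffian. Lemma~\ref{lem:rigid} now gives all the required inequalities.

In particular, $\ord A_{a_x,b_y}=\omega(\{a_x,b_y\})\ge F(1,1)\ge-B$. The exponents of these entries therefore lie in $[-B,2B]$, and those of the other entries lie in $[-4B,4B]$. Each $P_0$ and $P_1$ is a Pfaffian of a matrix with such entries. It can be computed by taking the determinant and halving all exponents. The construction thus takes time polynomial in $n$ and $B$.
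\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mapping}]
Expanding the Pfaffian gives
\begin{equation}\label{eq:expand}
\Pi=\sum_N\Big(\prod_{h\in N}\xi_h\Big)\,t^{w(N)}s^{u(N)}\prod_p\Pf A_p[X_p(N)].
\end{equation}
Here $N$ ranges over the matchings of $H$ that cover every node outside the matrices $A_p$, and $X_p(N)$ is the set of uncovered indices of $A_p$. Different $N$ give different monomials in the $\xi_h$, so their terms do not cancel.

Each $N$ defines an assignment of utility $u(N)$, by sending each item to the platform that owns its partner. For $S\in\cL$, an entry of $(p,S)$ uses a feeding edge exactly when the corresponding exit does. By induction up the forest, exactly $\nu_p(S)$ entries of $(p,S)$ use feeding edges, and this includes $S=T_1,T_2$.

For $S\in\cL$, convexity shows that the feeding edges at these entries weigh at least $f_p^S(\nu_p(S))-f_p^S(0)$. The ports in $X_p(N)$ have shape $(n-\nu_p(T_1),n-\nu_p(T_2))$, so
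\[
\ord\Pf A_p[X_p(N)]\ \ge\ F_p\big(\nu_p(T_1),\nu_p(T_2)\big)-F_p(n,n).
\]
The order of the term of $N$ is therefore at least the cost of its assignment, minus $c_0$.

Conversely, take any assignment. Feed the first $\nu_p(S)$ entries of $(p,S)$ for $S\in\cL$, and the last $\nu_p(S)$ entries for $S=T_1,T_2$. For $S\in\cL$, match each unused entry to its exit. The uncovered ports of each platform form an initial set. Leave $z_p$ uncovered exactly when this set has odd size. Since $H$ has an even number of nodes, an even number of clique nodes remain, and we pair them. For this $N$ all the bounds above are equalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemma~\ref{lem:mapping}, the least exponent $c$ sought in step 2 of Algorithm~\ref{alg:exact} equals $OPT-c_0$ before substitution. The same holds for every subgraph of $G$, with $c=\infty$ if no feasible assignment remains.

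The coefficient of $t^cs^k$ is a polynomial of degree at most $|V(H)|$ in the $\xi_h$. If it is nonzero, it vanishes at a random point of a finite field $\mathbb{K}$ with probability at most $|V(H)|/|\mathbb{K}|$ \cite{Schwartz}. A zero coefficient stays zero. So a field of characteristic $2$ and sufficiently large polynomial size makes all $|E|+n+1$ executions of step 2 correct with probability at least $1/2$.

In that event an optimal assignment survives every deletion. Each restored edge belongs to all optimal assignments that remain. The final edge set is therefore an optimal assignment.

For the running time, multiply the substituted matrix by a power of $t$ so that its entries are polynomials of degree $O(B)$ in $s$ and $t$. Its determinant can be interpolated in polynomial time when $|\mathbb{K}|$ exceeds its degrees. In characteristic $2$, the monomials of the determinant are exactly the squares of those of the Pfaffian.
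\end{proof}

\section{Hardness for other comparisons}\label{sec:hard}

Convex costs on an admissible set of statistics are split-laminar. If there is a gap vector, use its sides, and collect the costs on the load, the gap and the two sides into \eqref{eq:four}. If there is none, take $T_2=\emptyset$. Adding $\chi_T$ and the unit vectors preserves admissibility, and nonnegative combinations preserve integral convexity in two variables. This proves the positive halves of Theorems~\ref{thm:linear}, \ref{thm:two} and \ref{thm:quad}.

The negative halves share one reduction. The \emph{box} of two integer vectors consists of the integer vectors that lie between them in every coordinate. A \emph{switch} is a cost function $C$ with two vectors $\nu',\nu''\in\Z_{\ge0}^\tau$ such that $\|\nu''-\nu'\|_1\ge3$, $C(\nu')=C(\nu'')=0$, and $C$ is positive on the rest of their box. We write $\chi_j$ for $\chi_{\{j\}}$.

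\begin{lemma}\label{lem:switch}
A model that allows the cost $|\sigma_p-1|$ and contains a switch is hard.
\end{lemma}

\begin{proof}
Let $r=\|\nu''-\nu'\|_1$, and write $\nu''-\nu'=\sum_{c=1}^r\varepsilon_c\chi_{j_c}$ with $\varepsilon_c=\pm1$. We reduce from $r$-dimensional matching. Its input is a family of tuples in $V_1\times\dots\times V_r$, and it asks for a subfamily covering each element exactly once. This is NP-hard for $r=3$ \cite{Karp}, and for larger $r$ by repeating a coordinate. We may assume that every element lies in some tuple.
\begin{itemize}
\item Each tuple becomes a platform with cost $C$. For each type $j$, it has $\min(\nu'_j,\nu''_j)$ items of that type with no other neighbor.
\item If $\varepsilon_c=1$, each element of $V_c$ becomes an item of type $j_c$, adjacent to the tuples that contain it. Call these items \emph{positive}.
\item If $\varepsilon_c=-1$, each element of $V_c$ becomes a platform with cost $|\sigma_p-1|$. For each tuple containing it, a new \emph{negative} item of type $j_c$ is adjacent to the element and the tuple.
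\end{itemize}
Give every edge utility $1$ and set $\ell=n$, so that all items must be matched. The count vector of every tuple then lies in the box, and all costs are nonnegative. The vector is $\nu''$ when the tuple takes all its positive items and none of its negative items. It is $\nu'$ in the opposite case. Hence a feasible matching has cost zero exactly when every tuple is in one of these two states and the tuples in state $\nu''$ cover each element once. Every exact cover arises in this way.

The tuple platforms have constant degree and use one fixed function. After clearing a fixed denominator, all attainable costs are polynomially bounded integers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Suppose the right side of \eqref{eq:knight} exceeds the left side by $2\gamma>0$ at $q,d,e$. Affine terms can be absorbed into the $f_p^j$. Add one to $\Phi$ to obtain $C$ with $C(q)=0$ and $C(q+d)=C(q+e)=\gamma$. Then $C(q+d+e)=0$.

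The box of $q$ and $q+d+e$ has two more points, $q+2e$ and $q+d-e$. Convexity in direction $e$ gives $C\ge2\gamma$ at both. Since $\|d+e\|_1=3$, this is a switch.
\end{proof}

In the next two proofs we specify only $\delta=\nu''-\nu'$. The vectors $\nu''$ and $\nu'$ are its positive and negative parts. We write points of their box as $\nu'+\eta$, with $\eta$ in the box of $0$ and $\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Given $\delta$, let $f^v$ be the distance to the interval with endpoints $\langle v,\nu'\rangle$ and $\langle v,\nu''\rangle$. The resulting cost is nonnegative, and it vanishes at $\nu'+\eta$ exactly when
\begin{equation}\label{eq:between}
\langle v,\eta\rangle\text{ lies between $0$ and }\langle v,\delta\rangle\quad\text{for all }v\in\cV.
\end{equation}
It suffices to find $\delta$ with $\|\delta\|_1\ge3$ such that only $0$ and $\delta$ satisfy \eqref{eq:between} in their box. In cases 1 to 4 below, $\delta$ is primitive and spans the common kernel of the named vectors on its support, which is enough.
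\begin{enumerate}
\item Some $v$ has nonzero entries with $|v_i|\ne|v_j|$. Take $\delta=(v_j\chi_i-v_i\chi_j)/\gcd(v_i,v_j)$. If this case does not occur, rescale all vectors into $\{0,\pm1\}^\tau$.
\item Some $v$ has entries $1,-1,0$ at $i,j,k$. Use $v$ and $\chi_T$, with $\delta=\chi_i+\chi_j-2\chi_k$. If this case does not occur either, every vector is, up to sign, a group indicator or a gap vector.
\item Two groups $S,S'$ violate laminarity. Pick $i\in S\setminus S'$, $j\in S'\setminus S$ and $k\in S\cap S'$. Use $\chi_S$ and $\chi_{S'}$, with $\delta=\chi_i+\chi_j-\chi_k$.
\item A group $S\ne T$ meets both sides of a gap vector $v$. Pick $k\notin S$, then $i\in S$ on the side of $k$, and $j\in S$ on the other side. Use $v$ and $\chi_S$, with $\delta=\chi_i-\chi_j-2\chi_k$.
\item Two gap vectors $v,v'$ define different partitions. At least three of the four intersections of their sides are nonempty. After changing signs, there are therefore types $i,j,k$ on which $v=(1,1,-1)$ and $v'=(-1,1,1)$. Take $\delta=\chi_i-\chi_j+\chi_k$. Its inner products with $v,v',\chi_T$ are $-1,-1,1$. The points $\chi_i$, $\chi_k$ and $-\chi_j$ violate \eqref{eq:between} for $v$, $v'$ and $\chi_T$ respectively. Condition \eqref{eq:between} is invariant under $\eta\mapsto\delta-\eta$, so the other three intermediate points violate it too.
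\end{enumerate}
If none of these cases occurs, $\cV$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Assume that the model has no switch. For $\|\delta\|_1=3$, the function $\Phi(\nu'+\eta)$ differs by an affine term from
\[
\phi(\eta)=-\eta^\top Q(\delta-\eta).
\]
We have $\phi(0)=0$ and $\phi(\eta)=\phi(\delta-\eta)$. Every intermediate point of the box is a signed unit vector or $\delta$ minus one, so we need only examine the signed unit vectors.

First we show that
\begin{equation}\label{eq:ultra}
Q_{ij}\ge\min(Q_{ik},Q_{jk})\qquad\text{for all }i,j,k.
\end{equation}
A violation has $k\notin\{i,j\}$, though $i=j$ is possible. Take $\delta=\chi_i+\chi_j-\chi_k$. Then $\phi(\chi_i)=Q_{ik}-Q_{ij}>0$ and $\phi(\chi_j)=Q_{jk}-Q_{ij}>0$. The remaining points, $-\chi_k$ and $\chi_i+\chi_j$, have $\langle\chi_T,\eta\rangle\notin[0,1]$. Adding a large multiple of the distance from $\langle\chi_T,\eta\rangle$ to $[0,1]$, which is a convex load cost, gives a switch. This proves \eqref{eq:ultra}.

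Suppose $Q$ has no negative entry. For each integer $h\ge1$, the relation $Q_{ij}\ge h$ is an equivalence relation on $\{i:Q_{ii}\ge h\}$, by \eqref{eq:ultra}. The classes over all $h$ form a laminar family. Summing $\chi_S\chi_S^\top$ over all $h$ and all classes $S$ gives $Q$, as required.

Otherwise let $-\kappa<0$ be the least entry. The diagonal is nonnegative, so $Q_{ij}>-\kappa$ is an equivalence relation on $T$ with at least two classes. Suppose $Q_{ik}=Q_{jk}=-\kappa$ and $Q_{ij}<\kappa$, again allowing $i=j$. Then $\delta=\chi_i+\chi_j+\chi_k$ gives a switch, because
\[
\phi(\chi_i)=\phi(\chi_j)=\kappa-Q_{ij}>0,\qquad\phi(\chi_k)=2\kappa>0.
\]
So there are exactly two classes, and all entries inside a class are at least $\kappa$. Let $v$ be their gap vector. The matrix $Q-\kappa vv^\top$ vanishes between the classes. Inside each class it is nonnegative and satisfies \eqref{eq:ultra}. Decomposing both blocks as in the previous paragraph completes the proof.
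\end{proof}

The experiments of \cite{PSLN} charge $x^2$ for every group. For an overlapping family, this makes $Q_{ij}$ the number of groups containing both $i$ and $j$. The proof shows that tractability of the resulting $\Phi$-model is decided by \eqref{eq:ultra}. Some non-laminar families satisfy it, such as the seven lines of the Fano plane.

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
Giving every item its own platform with a linear cost encodes the minimum knapsack problem. This proves the first claim.

Exact Matching asks whether a graph with $L$ edges, some of them red, has a perfect matching with exactly $k\le L$ red edges. Put $K=L+1$. Each vertex becomes a platform with cost $K|x+y-1|$. Each edge $vv'$ becomes a platform with cost $K|x-y|$, plus $1-x$ if it is red. It has an item of type $1$ that is also adjacent to $v$, and an item of type $2$ that is also adjacent to $v'$. All utilities are $K$, except that the first item of a red edge has utility $K+1$ at $v$. Set $\ell=2LK+k$.

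The threshold forces every item to be matched. A cost below $K$ forces each edge to keep both its items or release both, and the releasing edges to form a perfect matching. If this perfect matching has $k'$ red edges, the cost is $k'$ and the utility is $2LK+k'$. Hence $OPT\le k$ exactly when $k'=k$ is possible.
\end{proof}

\section{Limitations and Future Work}

We do not classify general convex penalties on three or more types. Our hardness results let the input choose the load costs and, in the $\Phi$-model, the per-type costs. They do not address instances in which all platforms share one cost function.

Theorem~\ref{thm:exact} is randomized. To our knowledge, no deterministic polynomial algorithm for Exact Matching in general graphs is available; see \cite{Goel} for a recent subexponential one. The construction in Theorem~\ref{thm:rep} also uses cancellation between terms of a Pfaffian. We do not know whether a weighted graph of polynomial size can represent every bivariate integrally convex function.

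\section{Uniform utilities}\label{sec:uniform}

We now prove Theorem~\ref{thm:uniform}. Keep the dummy platform and the forest of Section~\ref{sec:exact}, and clear denominators. Let $W(M)$ be the cost minus the utility of an assignment $M$, and let $q_p(M)=(\nu_p(T_1),\nu_p(T_2))$. Assignments are the solutions, with $\mu_{ip}\in\{0,1\}$ on the edges, of
\begin{equation}\label{eq:system}
\sum_p\mu_{ip}=1,\qquad
\nu_p(S)=\sum_{S'\text{ child of }S}\nu_p(S')+\sum_{i:\,S(i)=S}\mu_{ip}.
\end{equation}
There is one equation for each item, and one for each $p$ and $S\in\cL\cup\{T_1,T_2\}$. Each coordinate of $q_p$ occurs in one equation. Every other variable occurs in exactly two. All coefficients are $\pm1$.

We use the theorem of Edmonds and Johnson \cite{EJ} (see \cite[Chapter 36]{Schrijver}) in the following form. An integer program with bounded variables and a linear objective is solvable in polynomial time if each variable occurs in exactly two equations, with coefficients $\pm1$. We also restate the inequalities of Definition~\ref{def:ic}.

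\begin{observation}\label{obs:mono}
Let $F$ be integrally convex, $d$ a diagonal, and $e$ an axis part of $d$. Within the rectangle, $F(q+d)-F(q)$ does not decrease when $q$ moves by either axis part of $d$, and hence when it moves by $d$. Likewise, $F(q+e)-F(q)$ does not decrease when $q$ moves by $e$ or by $d$.
\end{observation}

Given \emph{centers} $c_p\in\{0,\dots,n\}^2$, call an assignment \emph{aligned} if every $q_p-c_p$ is an integer multiple of a diagonal.

\begin{lemma}\label{lem:search}
Given centers for which an aligned assignment exists, one can find in polynomial time an assignment whose value $W$ is at most that of every aligned assignment.
\end{lemma}

\begin{proof}
In \eqref{eq:system}, replace each $\nu_p(S)$ with $S\in\cL$ by a sum of $n$ binary variables with costs $\nabla f_p^S(1),\dots,\nabla f_p^S(n)$. Give $\mu_{ip}$ cost $-u_{ip}$. For each $1\le k\le n$ and each diagonal $d$ with $c_p+kd$ in the square, add a binary variable $w_{p,k,d}$ with cost
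\[
\gamma_{p,k,d}=F_p(c_p+kd)-F_p(c_p+(k-1)d).
\]
Add variables $\rho_{p,k}\in\{-1,0,1\}^2$ with equations $\rho_{p,k}=\sum_dw_{p,k,d}\,d$. Substitute $q_p=c_p+\sum_k\rho_{p,k}$, and add the constant $\sum_p(F_p(c_p)+\sum_{S\in\cL}f_p^S(0))$ to the objective. The Edmonds--Johnson theorem applies to this program.

An aligned assignment $M$ extends to a solution of value $W(M)$. For each group use the first binary variables, and if $q_p=c_p+rd$ with $r\ge0$, set $w_{p,k,d}=1$ for $k\le r$. It remains to show that every solution has value at least $W$ of its assignment. The terms $f_p^S$ are handled by convexity, so fix $p$ and consider $F_p$.

Observation~\ref{obs:mono} gives $\gamma_{p,k,d}+\gamma_{p,k,-d}\ge0$, so we may cancel opposite diagonals with the same $k$. At most one diagonal then remains for each $k$, since two would give $\rho_{p,k}$ an entry $\pm2$.

Put $q^k=c_p+\rho_{p,1}+\dots+\rho_{p,k}$, and suppose $\rho_{p,k}=d$. Since $\|q^{k-1}-c_p\|_\infty\le k-1$, the point $c_p+(k-1)d$ is reached from $q^{k-1}$ by adding axis parts of $d$. In particular, $q^k$ lies in the box of $q^{k-1}$ and $c_p+kd$, so by induction it lies in the square. Observation~\ref{obs:mono} now gives
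\[
F_p(q^k)-F_p(q^{k-1})\le\gamma_{p,k,d}.
\]
Summing over $k$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:progress}
Let $M$ and $M^*$ be assignments with $W(M^*)<W(M)$. There are centers with $\sum_p\|c_p-q_p(M)\|_1\le2$ and an aligned assignment $M'$ such that
\[
W(M')-W(M)\le\big(W(M^*)-W(M)\big)/n.
\]
\end{lemma}

\begin{proof}
Write $q_p(M^*)-q_p(M)=\alpha_pd_p+\beta_pe_p$, where $d_p$ is a diagonal, $e_p$ is one of its axis parts, and $\alpha_p,\beta_p\in\Z_{\ge0}$. Subtract the equations \eqref{eq:system} for the two assignments and make this substitution. In the resulting homogeneous system, each $\beta_p$ occurs in one equation and every other unknown occurs in two, with coefficients $\pm1$.

Split an unknown of value $r$ into $|r|$ units with the sign of $r$. In each equation, pair the units contributing $1$ with those contributing $-1$. These pairs link the units into paths and cycles. Each component solves the homogeneous system. It has at most two $\beta$-units, because these are ends of paths.

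Every component contains a $\mu$-unit, since the $\mu$-values determine all other unknowns. An item has either no $\mu$-units or two that are paired. So there are at most $n$ components. Adding any one of them to $M$ gives an assignment; call these assignments $M_j$.

By Observation~\ref{obs:mono}, both forward differences of
\[
\psi_p(\alpha,\beta)=F_p\big(q_p(M)+\alpha d_p+\beta e_p\big)-F_p\big(q_p(M)\big)
\]
are nondecreasing in both arguments, for $0\le\alpha\le\alpha_p$ and $0\le\beta\le\beta_p$. Since $\psi_p(0,0)=0$, the function $\psi_p$ is superadditive on this range. The change in each $f_p^S$ is superadditive too, as all units of one unknown have the same sign. Utility is linear. Therefore
\[
\sum_j\big(W(M_j)-W(M)\big)\le W(M^*)-W(M).
\]
Let $M'$ be the best $M_j$. If its component contains $\beta'_p$ units of $\beta_p$, take $c_p=q_p(M)+\beta'_pe_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
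Start with all items on the dummy platform. Apply Lemma~\ref{lem:search} to each of the $O(m^2)$ choices of centers within total distance $2$ of the current counts, ignoring infeasible programs. Move to the best assignment found, and stop when there is no improvement. By Lemma~\ref{lem:progress}, each round multiplies the gap to the minimum of $W$ by at most $1-1/n$. This gap is an integer of polynomial bit length, so it reaches zero after polynomially many rounds.

Suppose now that all utilities equal $u>0$; the case $u=0$ is immediate. The threshold allows at most $n-\lceil\ell/u\rceil$ items on the dummy platform. Give that platform the convex load cost $K\max(0,\sigma-n+\lceil\ell/u\rceil)$, where $K$ exceeds the difference between the costs of any two matchings. Set all utilities to zero and minimize $W$. The result meets the threshold whenever some matching does, and it then has cost $OPT$.
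\end{proof}

\end{document}
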